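\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal{A}_{\gamma}}
\newcommand{\B}{\mathcal{B}_{\alpha}}
\newcommand{\D}{\mathcal{D}_{n}}

\begin{document}

\title{On the Impossibility of Bayesian Adaptation to Both the Mean and the Variance in Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Gaussian regression in which the mean and the variance are unknown functions of unknown, possibly different, smoothness. On a regular design in which half of the sites are observed twice, an elementary estimator recovers each function adaptively at its own minimax rate. We prove that no posterior distribution does so: whatever the prior, one of the two marginal posteriors loses a power of $n$. The obstruction already appears in recovering one function when it is constant and the other is rough, and there we find the exact price. Let $\alpha,\gamma\le1$ be the smoothness of the rough mean and of the rough variance in dimension $d$, and let $\beta=\max\{2\alpha,\gamma\}/d$. Estimators attain the rate $n^{-1/2}$. The best exponent for a posterior is $\min\{1/2,\max\{\beta,1/3\}\}$, and it is $\min\{1/2,\beta\}$ if the prior keeps the variance away from zero. Penalized likelihood and variational methods obey a similar lower bound. Discarding the unreplicated observations restores the exponent $1/2$.
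\end{abstract}

\section{Introduction}

A prior is called adaptive if its posterior converges at the optimal rate without knowledge of the regularity of the true parameter. The general theory of posterior convergence rates \cite{GGV,GV} has produced many adaptive priors. Rescaled Gaussian fields adapt up to a logarithmic factor \cite{VZ}, and suitable block priors remove that factor \cite{GZ,HRS}. These results suggest that whatever rates an estimator can attain, some posterior can attain too. Hoffmann, Rousseau and Schmidt-Hieber \cite{HRS} asked for a generic construction of such adaptive priors.

Hu \cite{Hu} considered heteroscedastic regression, which has two unknown functions: a mean $\eta$ of smoothness $\alpha$ and a variance $V$ of smoothness $\gamma$. The rate given there for Gaussian process priors is, up to logarithms, the slower of
\begin{equation}\label{own}
n^{-\alpha/(2\alpha+d)}\qquad\text{and}\qquad n^{-\gamma/(2\gamma+d)},
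\end{equation}
in the Hellinger distance for the pair. That paper closes by asking whether the logarithmic factor is a necessary price of unknown regularity. A joint rate, however, allows the rougher function to spoil the inference on the smoother one. One would like each marginal posterior to converge at its own rate in (\ref{own}).

The frequentist benchmarks are known. On a regular grid a rough mean adds a term $n^{-2\alpha/d}$ to the minimax rate for the variance \cite{WBCL,CLW}. Close pairs of design points reduce this term \cite{SGWH}, and replicates remove it. On the Bayesian side, de Jonge and van Zanten \cite{JZ} obtained the parametric rate for a constant variance when the posterior for the mean converges fast enough. The work closest to ours is by Finocchio and Schmidt-Hieber \cite{FS}. In a model of Neyman--Scott type they showed that every proper i.i.d.\ prior on the means makes the posterior for the variance inconsistent, while a hierarchical prior succeeds. They raised the question whether posterior bias comes from the choice of prior or is a limitation of the Bayesian method. They also conjectured that likelihood methods do badly when one part of the data is informative and another part is affected by nuisance parameters.

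Ritov, Bickel, Gamst and Kleijn \cite{RBGK} gave further examples in which natural priors fail and tailored priors succeed. They also showed that no single Bayes estimator is good for all linear functionals in white noise, a defect shared by frequentist plug-in estimators \cite{BR}. Difficulties in fitting two components at once have led to cut posteriors \cite{MR} and to stopped gradients in heteroscedastic neural networks \cite{Stirn}. Those papers give remedies, but do not show that it is necessary to leave the likelihood.

Here we show that the price of unknown regularity, for the separate rates (\ref{own}), can be a power of $n$ for \emph{every} prior, in a correctly specified model where a single estimator $(\hat\eta,\hat V)$ pays nothing. The prior may depend on $n$, on the design and on the smoothness classes under consideration, and it may couple $\eta$ and $V$ in any way. We know of no earlier separation of this kind. We also construct priors which show that the exponents in our lower bounds for posteriors are exact.

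The reason is as follows. Extra scatter at the unreplicated sites can come from a rough mean or from a rough variance, and the data cannot tell which. An adaptive procedure must therefore attribute it to neither function. An estimator is free to do so. But near a zero mean and a constant variance, the likelihood depends on the data essentially through $\sum y_i^2$, and it has a monotone likelihood ratio \cite{KR}. The extra scatter therefore pushes the posterior for the variance upwards. The work lies in making this argument valid on infinite-dimensional neighbourhoods and for arbitrary priors.

Section 2 sets up the model, and Section 3 states the results. The proofs are in Section 4, except for three lemmas proved in the appendices. Section 5 discusses what remains open.

\section{The model}

For given design points $x_1,\dots,x_n\in[0,1]^d$ we observe
\[
y_i=\eta(x_i)+V^{1/2}(x_i)\epsilon_i,\qquad \epsilon_1,\dots,\epsilon_n\ \text{independent }N(0,1).
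\]
Write $\theta=(\eta,V)$, and let $p_\theta$ and $P_\theta$ be the density and the law of $y=(y_1,\dots,y_n)$. The true value is $\theta_0=(\eta_0,V_0)$. We abbreviate $\eta_i=\eta(x_i)$ and $V_i=V(x_i)$. The Euclidean norm is $|\cdot|$, and $\|g\|_n^2=n^{-1}\sum_i g(x_i)^2$.

A \emph{prior} $\Pi$ is any probability distribution on pairs $(\eta,V)$ with $V>0$ for which the values at the design points are measurable. The marginal density $m(y)=\int p_\theta(y)\,d\Pi(\theta)$ is positive and finite for almost every $y$, and the posterior is $\Pi(G|y)=\int_Gp_\theta(y)\,d\Pi(\theta)/m(y)$.

Fix $L\ge3$. Let $\|\cdot\|_{C^t}$ be the usual H\"older norm on $[0,1]^d$, with $t=1$ meaning Lipschitz. Define
\begin{align*}
\Theta(\alpha,\gamma)&=\{(\eta,V):\ \|\eta\|_{C^\alpha}\le L,\ \|V\|_{C^\gamma}\le L,\ V\ge1/L\},\\
\A&=\{(\eta,V)\in\Theta(\alpha,\gamma):\ \eta\text{ is constant}\},\\
\B&=\{(\eta,V)\in\Theta(\alpha,\gamma):\ V\text{ is constant}\}.
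\end{align*}
Then $\A\subset\Theta(\alpha',\gamma)$ for every $\alpha'$, and $\B\subset\Theta(\alpha,\gamma')$ for every $\gamma'$. Throughout, $\alpha,\gamma>0$ and
\[
\beta=\max\{2\alpha,\gamma\}/d .
\]

The lower bounds require only that a positive fraction of the design points be isolated.

\medskip\noindent
\textbf{Condition (I).} There are constants $\rho,c_1>0$ and, for each $n$, a set $I$ of at least $\rho n$ indices such that $|x_i-x_j|\ge c_1n^{-1/d}$ for all $i\in I$ and all $j\ne i$.
\medskip

Our main example is the partially replicated design $\D$. Divide $[0,1]^d$ into $N=2^{Jd}$ cubes of side $2^{-J}$. In the $j$th cube take two observations $y_{j1},y_{j2}$ at the centre $\bar x_j$, and one observation $y_{j3}$ at $\bar x_j'=\bar x_j+(2^{-J-2},0,\dots,0)$. Then $n=3N$, and (I) holds with $\rho=1/3$.

\section{The main results}

We measure the performance of a prior by
\begin{equation}\label{R}
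\begin{split}
R(\Pi;a,b)={}&\sup_{\theta_0\in\A}E_{\theta_0}\Pi(\|\eta-\eta_0\|_n>a\,|\,y)\\
&+\sup_{\theta_0\in\B}E_{\theta_0}\Pi(\|V-V_0\|_n>b\,|\,y).
\end{split}
\end{equation}
This criterion asks for the mean only when the mean is constant, and for the variance only when the variance is constant.

\subsection{Estimators}

In the design $\D$ both tasks in (\ref{R}) are easy. The sample mean $\bar y$ has error $O_P(n^{-1/2})$ uniformly on $\A$. So does the estimator $(2N)^{-1}\sum_j(y_{j1}-y_{j2})^2$ of the variance on $\B$. More generally, a standard application of Lepski's method \cite{Lepski} gives the following.

\begin{proposition}\label{est}
Take the design $\D$ and fix an integer $q$. There are estimators $\hat\eta,\hat V$ and a constant $M$ such that, for all $\alpha,\gamma\in(0,q]$,
\[
\|\hat\eta-\eta_0\|_n\le Mn^{-\alpha/(2\alpha+d)}\quad\text{and}\quad\|\hat V-V_0\|_n\le Mn^{-\gamma/(2\gamma+d)}
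\]
with probability tending to one, uniformly on $\Theta(\alpha,\gamma)$.
\end{proposition}

These are the classical minimax rates for each function when the other is known \cite{Stone,WBCL}.

\subsection{Arbitrary priors}

\begin{theorem}\label{all}
Assume (I) and $\beta<1/2$, and let
\[
r_n=o\big(\min\{n^{-\beta},(n\log n)^{-1/3}\}\big).
\]
Then every sequence of priors satisfies $\liminf_nR(\Pi_n;r_n,r_n)\ge1$. This remains true if the losses in (\ref{R}) are weakened to $\|\min\{1,|\eta-\eta_0|\}\|_n$ and $\|\min\{1,|V-V_0|\}\|_n$, and therefore also if the loss for the variance is $\|\log V-\log V_0\|_n$.
\end{theorem}

Since $\A\subset\Theta(\alpha',\gamma)$ and $\B\subset\Theta(\alpha,\gamma')$, it follows at once that Proposition \ref{est} has no Bayesian counterpart.

\begin{corollary}\label{noadapt}
Take the design $\D$. Let $\alpha<d/4$ and $\gamma<d/2$, and let $\alpha',\gamma'$ and $\varepsilon>0$ satisfy
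\[
\min\Big\{\frac{\alpha'}{2\alpha'+d},\frac{\gamma'}{2\gamma'+d}\Big\}>\max\Big\{\beta,\frac13\Big\}+\varepsilon .
\]
Then no sequence of priors makes the posteriors for $\eta$ and for $V$ converge at their respective minimax rates, even up to a factor $n^{\varepsilon}$, uniformly on each of the two classes $\Theta(\alpha',\gamma)$ and $\Theta(\alpha,\gamma')$.
\end{corollary}

For example, let $d=1$, $\alpha=1/6$, $\gamma=1/3$ and $\alpha'=\gamma'=2$. The estimator recovers the smooth function at the rate $n^{-2/5}$ on both classes, and no posterior improves on the exponent $1/3$ on both. The same exponents occur for $d=3$, $\alpha=\gamma=1/2$ and $\alpha'=\gamma'=6$, which lies within the assumptions of \cite{Hu}.

\subsection{Variances away from zero, and penalized likelihood}

The exponent $1/3$ is due to priors that allow the variance to be almost zero at a few points. If this is excluded, or if the loss penalizes it, the gap can be much larger.

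\begin{theorem}\label{bounded}
Assume (I) and $\beta<1/2$, and let $a_n=o(n^{-\beta/2})$ and $b_n=o(n^{-\beta})$. If the priors are supported on $\{V\ge v_*\}$ for a fixed $v_*>0$, then $\liminf_nR(\Pi_n;a_n,b_n)\ge1$. The same holds for arbitrary priors if the loss for the variance is $\|1/V-1/V_0\|_n$.
\end{theorem}

\begin{remark}
Drop the smoothness conditions in $\A$ and $\B$ and keep only the bounds. The two tasks in (\ref{R}) become the two examples of Neyman and Scott \cite{NS}, a common mean and a common variance, with groups of sizes one and two. Letting $\beta\to0$ shows that no prior as in Theorem \ref{bounded} solves both at any polynomial rate.
\end{remark}

The obstruction extends beyond Bayes' formula. Let $\mathcal Q_n$ be a set of probability distributions for $\theta$, each of which integrates $\log p_\theta(y)$ for all $y$. Let $\mathrm{pen}_n:\mathcal Q_n\to\mathbb R$ be arbitrary. Neither may depend on $y$. Suppose that $Q_y$ is a measurable choice of maximizer of
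\begin{equation}\label{pen}
Q\mapsto\int\log p_\theta(y)\,dQ(\theta)-\mathrm{pen}_n(Q),\qquad Q\in\mathcal Q_n.
\end{equation}
Point masses give all sieve and penalized maximum likelihood estimators. Kullback--Leibler penalties give variational and tempered posteriors, including those whose hyperparameters are fitted by maximizing the same objective.

\begin{theorem}\label{penalized}
Assume (I) and $\beta<1/2$, and let $r_n=o(n^{-\beta})$. Then every procedure (\ref{pen}) satisfies
\[
\begin{split}
&\sup_{\theta_0\in\A}P_{\theta_0}\Big(\int\|\eta-\eta_0\|_n^2\,dQ_y>r_n^2\Big)\\
&\qquad+\sup_{\theta_0\in\B}P_{\theta_0}\Big(\int\|1/V-1/V_0\|_n^2\,dQ_y>r_n^2\Big)\ge1-o(1).
\end{split}
\]
\end{theorem}

\subsection{Priors that attain the bounds}

\begin{theorem}\label{upper}
Take the design $\D$, and put $\varepsilon_n=(\log n/n)^{1/2}$ and $\zeta_n=n^{-\beta}+\varepsilon_n$. The following hold for a sufficiently large constant $M$.
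\begin{enumerate}
\item[(a)] If $n^{1/3}r_n\to\infty$, there are priors with $R(\Pi_n;r_n,r_n)\to0$ for all $\alpha,\gamma$.
\item[(b)] Let $\alpha,\gamma\le1$. There are priors $\Pi_n$ and $\Pi_n'$ on $\{V\ge1/L\}$ with
\[
R(\Pi_n;M\varepsilon_n,M\zeta_n)\to0,\qquad R(\Pi_n';M\zeta_n^{1/2},M\varepsilon_n)\to0.
\]
\item[(c)] Suppose that the posterior is computed without the observations $y_{j3}$, the losses being unchanged. Then there are priors on $\{V\ge1/L\}$ with $R(\Pi_n;M\varepsilon_n,M\varepsilon_n)\to0$ for all $\alpha,\gamma$.
\end{enumerate}
\end{theorem}

Part (b) shows that neither $n^{-\beta/2}$ nor $n^{-\beta}$ can be improved in Theorem \ref{bounded}. Part (c) and Theorem \ref{all} show that adding correctly modelled observations can make the best possible posterior polynomially worse.

The laws with $V_0=1$ and $\eta_0\in\{0,n^{-1/2}\}$ are contiguous, so no procedure has a rate $o(n^{-1/2})$. Theorems \ref{all}, \ref{bounded} and \ref{upper} therefore give the exact exponents.

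\begin{corollary}\label{exact}
Take the design $\D$ and $\alpha,\gamma\le1$. The supremum of the numbers $e$ such that $R(\Pi_n;n^{-e},n^{-e})\to0$ for some sequence of priors is
\[
\min\{1/2,\max\{\beta,1/3\}\}.
\]
Among priors that keep $V$ above a fixed positive constant, it is $\min\{1/2,\beta\}$. For estimators the corresponding exponent is $1/2$.
\end{corollary}

\subsection{Randomly drawn designs}

Exact replicates are not essential. A gap is also present for most scattered designs.

\begin{corollary}\label{random}
Let $\alpha\le1$, $\alpha<d/4$ and $\gamma\le2\alpha$. Draw $x_1,\dots,x_n$ independently and uniformly, and then hold them fixed. On a set of designs of probability tending to one, estimators perform both tasks in (\ref{R}) at the rate $n^{-4\alpha/(4\alpha+d)}$. On the same set the exponent of a posterior is at most $\max\{2\alpha/d,1/3\}$, and it is at most $2\alpha/d$ for priors on $\{V\ge v_*\}$.
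\end{corollary}

The exponent $4\alpha/(4\alpha+d)$ exceeds $2\alpha/d$ throughout this range, and it exceeds $1/3$ when $\alpha>d/8$.

\section{The proofs for the main results}

We first state three lemmas. Constants $c,C>0$ may change from line to line. They never depend on $n$, on the prior or on $\theta_0$.

Assume (I). Fix an integer $K\ge2$, put $\lambda=\rho/(2K)$, and let $\delta=\delta_n\to0$ with $n\delta^2\to\infty$. For $k=1,\dots,K$ define
\[
s_k=1+k\lambda\delta,\qquad g_k=(1-k/K)\delta,\qquad \sigma_{ki}^2=s_k+g_k1\{i\in I\},
\]
and let $P_k=\bigotimes_iN(0,\sigma_{ki}^2)$. All the variances lie in $[1,1+2\delta]$. As $k$ increases, the base level $s_k$ goes up while the total variance goes down:
\begin{equation}\label{opposite}
s_l-s_k\ge\lambda\delta,\qquad\sum_i\sigma_{ki}^2-\sum_i\sigma_{li}^2\ge\lambda n\delta\qquad(k<l).
\end{equation}
Each $P_k$ has two explanations.

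\begin{lemma}\label{two}
There is $c_0>0$ such that, if $\delta\le c_0n^{-\beta}$, the following hold for large $n$ and every $k$.
\begin{enumerate}
\item[(i)] $P_k=P_\theta$ for some $\theta\in\A$ with $\eta\equiv0$.
\item[(ii)] $P_k$ is within total variation distance $o(1)$ of a mixture of laws $P_\theta$ with $\theta\in\B$ and $V\equiv s_k$.
\end{enumerate}
\end{lemma}

By a \emph{coupling} we mean random vectors $y^k\sim P_k$, $k=1,\dots,K$, on one probability space, such that $\mathrm{Var}(|y^k|^2-|y^l|^2)\le Cn\delta$ for all $k,l$. By (\ref{opposite}) and Chebyshev's inequality, any coupling satisfies
\begin{equation}\label{key}
\big(|y^k|^2-|y^l|^2\big)\Big(\frac1{2s_k}-\frac1{2s_l}\Big)\ge\frac{\lambda^2n\delta^2}{16}\qquad\text{for all }k\ne l,
\end{equation}
with probability tending to one.

For a pair $k\ne l$ we write $y=y^k$, $y'=y^l$, $s=s_k$ and $h_i=1/V_i-1/s$. Then
\begin{equation}\label{ratio}
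\begin{split}
\log\frac{p_\theta(y')}{p_\theta(y)}&=\frac{|y|^2-|y'|^2}{2s}+\Delta_\theta,\\
\Delta_\theta&=\sum_i\Big[\frac{\eta_i}{V_i}(y_i'-y_i)-\frac{h_i}2(y_i'^2-y_i^2)\Big].
\end{split}
\end{equation}

\begin{lemma}\label{mono}
Let $G_1,\dots,G_K$ be parameter sets, which may depend on $n$, and let $\tilde\Pi_k$ be the posterior $\Pi_n(\cdot|y^k)$ conditioned on $G_k$. Suppose that, for some coupling and every pair $k\ne l$ with $\Pi_n(G_k)>0$,
\begin{equation}\label{need}
\log\int e^{\Delta_\theta}\,d\tilde\Pi_k(\theta)\ge-o_P(n\delta^2).
\end{equation}
Then $\sum_kE\,\Pi_n(G_k|y^k)\le1+o(1)$.
\end{lemma}

We apply this with $G_k$ the set where $\eta$ is within $a$ of $0$ and $V$ is within $b$ of $s_k$, in the losses under consideration. Lemma \ref{two}(i) bounds the expected posterior probability that the first condition fails by the first term of (\ref{R}). Lemma \ref{two}(ii) does the same for the second condition and the second term, up to $o(1)$. Hence
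\[
E\,\Pi_n(G_k|y^k)\ge1-R(\Pi_n;a,b)-o(1).
\]
If (\ref{need}) holds, Lemma \ref{mono} gives $\liminf R\ge1-1/K$, and $K$ is arbitrary. \emph{Thus Theorems \ref{all} and \ref{bounded} follow once (\ref{need}) is verified.}

The last lemma is used for Theorem \ref{upper}(a). It shows that $\kappa$ suitably selected observations can determine a variance to order $1/\kappa$, rather than $\kappa^{-1/2}$.

\begin{lemma}\label{rem}
Let $\kappa=\lceil n^{1/3}\rceil$ and $N=n/3$, and let $u_n\to\infty$ with $u_n=o(\kappa)$. There is a family $\mathcal F$ of at most $e^{C\kappa}$ subsets of $\{1,\dots,N\}$, each of size $\kappa$, such that independent standard normal $Z_1,\dots,Z_N$ satisfy
\[
\Pr\Big(\Big|\min_{U\in\mathcal F}\sum_{j\in U}Z_j^2-\frac\kappa4\Big|>u_n\Big)\to0.
\]
\end{lemma}

\subsection{Proof for Theorem \ref{all}}

Take $\delta=c_0\min\{n^{-\beta},(n\log n)^{-1/3}\}$, so that $n\delta^2\to\infty$ and $r=r_n=o(\delta)$. We may assume $r>0$. It suffices to treat the truncated losses. The claim for $\log V$ then follows from $\min\{1,|V-V_0|\}\le C|\log V-\log V_0|$. So let
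\[
G_k=\{\theta:\ \|\min\{1,|\eta|\}\|_n\le r,\ \|\min\{1,|V-s_k|\}\|_n\le r\}.
\]
A parameter in $G_k$ is unrestricted at a few design points. We therefore use a coupling that changes only a few coordinates.

Put $p=1-(1+2\delta)^{-1/2}$, which lies in $[\delta/2,\delta]$ for large $n$. If $1\le\sigma^2\le1+2\delta$, the $N(0,\sigma^2)$ density is at least $1-p$ times the $N(0,1)$ density. Hence
\[
N(0,\sigma_{ki}^2)=(1-p)N(0,1)+pH_{ki}
\]
for a probability distribution $H_{ki}$. Its fourth moment is $3(\sigma_{ki}^4-1+p)/p\le C$. Independently for each $i$, draw $B_i\sim\mathrm{Bernoulli}(p)$. If $B_i=0$, let $y_i^1=\dots=y_i^K$ be one standard normal variable. If $B_i=1$, draw the $y_i^k$ independently from the $H_{ki}$. Then $\mathrm{Var}(|y^k|^2-|y^l|^2)\le Cnp$, so this is a coupling.

Fix $k\ne l$. Bayes' formula gives
\begin{equation}\label{touch}
\Pr(B_i=1|y)\le1-(1-p)e^{-\delta y_i^2}\le\delta(1+y_i^2).
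\end{equation}
Given $B_i=1$, the variable $y_i'$ is independent of $y$. Therefore
\begin{equation}\label{move}
E\big(|y_i'-y_i|+|y_i'^2-y_i^2|\ \big|\ y\big)\le C\delta(1+y_i^2)^2.
\end{equation}
With probability tending to one, $\max_iy_i^2\le5\log n$ and $\sum_i(1+y_i^2)^4\le Cn$. Fix such a $y$ and any $\theta\in G_k$. Let $X_\theta$ be the set of $i$ with $|\eta_i|>1/2$ or $|V_i-s|>1/2$. It has at most $8nr^2$ elements, so (\ref{touch}) gives
\[
\Pr(y_i'\ne y_i\text{ for some }i\in X_\theta\,|\,y)\le Cnr^2\delta\log n=o(n\delta^3\log n)=o(1).
\]
For $i\notin X_\theta$ we have $V_i\ge1/2$, and hence $|\eta_i/V_i|\le2|\eta_i|$ and $|h_i|\le2|V_i-s|$. By (\ref{move}) and the Cauchy--Schwarz inequality, the absolute contribution of these $i$ to $\Delta_\theta$ has conditional expectation at most
\[
C\delta\sum_{i\notin X_\theta}(|\eta_i|+|V_i-s|)(1+y_i^2)^2\le Cn\delta r.
\]
Put $\omega=(r/\delta)^{1/2}\to0$. Markov's inequality shows that $\Pr(|\Delta_\theta|>\omega n\delta^2\,|\,y)\to0$, uniformly in $\theta\in G_k$ and in the vectors $y$ considered.

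The measure $\tilde\Pi_k$ depends on $y$ alone. By Fubini's theorem and Markov's inequality, $\tilde\Pi_k(|\Delta_\theta|\le\omega n\delta^2)\ge1/2$ with probability tending to one. On this event $\int e^{\Delta_\theta}d\tilde\Pi_k\ge\frac12e^{-\omega n\delta^2}$, which is (\ref{need}). \qed

\subsection{Proof for Theorem \ref{bounded}}

If $V\ge v_*$, then $|1/V-1/V_0|\le(L/v_*)|V-V_0|$. So it suffices to prove the second assertion. Take $\delta=c_0n^{-\beta}$ and write $a=a_n$, $b=b_n$, so that $a^2+b=o(\delta)$. Let
\[
G_k=\{\theta:\ \|\eta\|_n\le a,\ \|1/V-1/s_k\|_n\le b\}.
\]
This time put $y_i^k=\sigma_{ki}z_i$, with $z\sim N(0,I_n)$. This is a coupling, since $\mathrm{Var}(|y^k|^2-|y^l|^2)\le Cn\delta^2$.

Fix $k\ne l$ and write $y'-y=\delta w$. Each $w_i$ is $z_i$ times a constant in $[-1,1]$. The event
\[
\mathcal E=\Big\{\max_i|z_i|\le2\sqrt{\log n},\ \sum_iz_i^4\le4n\Big\}
\]
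has probability tending to one. Write $\langle\eta,w\rangle=\sum_i\eta_iw_i$. Substitute $1/V_i=1/s+h_i$ in (\ref{ratio}) and use the Cauchy--Schwarz inequality. On $\mathcal E$, for every $\theta$,
\begin{equation}\label{cs}
\Big|\Delta_\theta-\frac\delta s\langle\eta,w\rangle\Big|\le2n\delta\|h\|_n\big(1+\|\eta\|_n\sqrt{\log n}\big).
\end{equation}
On $G_k$ the right side is $o(n\delta^2)$. By Jensen's inequality, (\ref{need}) therefore follows from
\begin{equation}\label{lin}
\int\langle\eta,w\rangle\,d\tilde\Pi_k\ge-o_P(n\delta).
\end{equation}
The trivial bound $Cna$ is too weak for this, and we use the form of the posterior.

We have
\[
p_\theta(y)=p_\theta(0)\exp\Big\{-\frac{|y|^2}{2s}+\frac{\langle\eta,y\rangle}s+\sum_ih_i\Big(\eta_iy_i-\frac{y_i^2}2\Big)\Big\}.
\]
On $\mathcal E$ and for $\theta\in G_k$, the last sum is at most $Cnb(1+a\sqrt{\log n})=o(n\delta)$ in absolute value. Let $\nu$ be the probability measure proportional to $p_\theta(0)1_{G_k}(\theta)\,d\Pi_n(\theta)$. It is well defined because $p_\theta(0)$ is bounded on $G_k$, and it is not random. On $\mathcal E$,
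\begin{align*}
\int e^{-\langle\eta,w\rangle/s}\,d\tilde\Pi_k
&\le e^{o(n\delta)}\,\frac{\int e^{\langle\eta,y-w\rangle/s}\,d\nu}{\int e^{\langle\eta,y\rangle/s}\,d\nu}\\
&\le e^{o(n\delta)}\int e^{\langle\eta,y-w\rangle/s}\,d\nu\ \int e^{-\langle\eta,y\rangle/s}\,d\nu,
\end{align*}
where the second step is Jensen's inequality. For fixed $\theta\in G_k$, the exponents in the last two integrals are centred normal variables with variance at most $Cna^2$. So each integral has expectation at most $e^{Cna^2}=e^{o(n\delta)}$. By Markov's inequality, the logarithm of the left side is at most $o_P(n\delta)$. One more application of Jensen's inequality gives (\ref{lin}). \qed

\subsection{Proof for Theorem \ref{penalized}}

Use the same $\delta$ and the same coupling as in the previous proof. Put $Q_k=Q_{y^k}$. Let $F_k$ be the event that $\int\|\eta\|_n^2\,dQ_k$ and $\int\|1/V-1/s_k\|_n^2\,dQ_k$ are both at most $r_n^2$.

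Compare $Q_k$ with $Q_l$ in (\ref{pen}) at the data $y^k$, compare $Q_l$ with $Q_k$ at the data $y^l$, and add the two inequalities. The penalties cancel, leaving
\begin{equation}\label{cyc}
\int\log\frac{p_\theta(y^l)}{p_\theta(y^k)}\,dQ_k+\int\log\frac{p_\theta(y^k)}{p_\theta(y^l)}\,dQ_l\le0.
\end{equation}
On $\mathcal E\cap F_k$, (\ref{cs}) and the Cauchy--Schwarz inequality give
\[
\int|\Delta_\theta|\,dQ_k\le Cn\delta\big(r_n+r_n^2\sqrt{\log n}\big)=o(n\delta^2).
\]
If $\mathcal E$, $F_k$, $F_l$ and (\ref{key}) all hold, then by (\ref{ratio}) the left side of (\ref{cyc}) is at least $\lambda^2n\delta^2/16-o(n\delta^2)$. This is impossible for large $n$. Hence $\Pr(F_k\cap F_l)\to0$ for $k\ne l$, and $\sum_k\Pr(F_k)\le1+o(1)$. By Lemma \ref{two}, each $1-\Pr(F_k)$ is at most the sum in the theorem plus $o(1)$. That sum is therefore at least $1-1/K-o(1)$, for every $K$. \qed

\subsection{Proof for Theorem \ref{upper}(a)}

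We specify $\eta$ and $V$ at the design points only; they can be interpolated smoothly elsewhere. Choose $u_n\to\infty$ with $u_n=o(\kappa)$ and $u_n=o(n^{1/3}r_n)$, and take $\mathcal F$ from Lemma \ref{rem}. Put
\[
v_t=L+1-t/\kappa,\qquad \omega_t=n^{-2t},
\]
for all integers $t\ge1$ with $v_t\ge1/(2L)$. The prior selects a pair $(t,U)$, $U\in\mathcal F$, with probability proportional to
\[
\omega_t^{\kappa/2}\exp\{\kappa v_t/(8\omega_t)\}.
\]
At the sites $\bar x_j$ with $j\in U$, it sets $V=\omega_t$ and gives $\eta$ independent $N(0,1)$ values. At all other sites it sets $V=v_t$ and $\eta=\mu$, for one further independent variable $\mu\sim N(0,1)$.

Let $D_j=(y_{j1}-y_{j2})/\sqrt2$. Given $(t,U)$, the following are independent under the marginal law: the variables $D_j\sim N(0,\omega_t)$ and $(y_{j1}+y_{j2})/\sqrt2\sim N(0,2+\omega_t)$ for $j\in U$, and the vector of remaining observations, which is $N(0,v_tI+\mathbf 1\mathbf 1^T)$. So the posterior probability of $(t,U)$ is proportional to
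\begin{equation}\label{weights}
\exp\Big\{\frac{\kappa v_t/4-\sum_{j\in U}D_j^2}{2\omega_t}+O(n)\Big\}.
\end{equation}
The $O(n)$ term is uniform in $(t,U)$ on the event $|y|^2\le Cn$, whose probability tends to one.

\emph{The variance, for $\theta_0\in\B$.} The $D_j$ are independent $N(0,V_0)$. By Lemma \ref{rem}, the statistic $T=\min_{U\in\mathcal F}\sum_{j\in U}D_j^2$ satisfies $|T-\kappa V_0/4|\le Lu_n$ with probability tending to one. The numbers $\kappa v_t/4$ decrease in steps of $1/4$. Let $t^*$ be the largest $t$ with $\kappa v_t/4\ge T+1/4$. For large $n$ it exists and is not the last index, because $4T/\kappa=V_0+o(1)$. The fraction in (\ref{weights}) is
\begin{itemize}
\item at least $1/(8\omega_{t^*})\ge n^2/8$ for $t=t^*$ and the minimizing $U$;
\item at most $C\kappa n^{-2}/\omega_{t^*}$ for $t<t^*$;
\item negative for $t\ge t^*+2$.
\end{itemize}
There are at most $e^{C\kappa}$ pairs $(t,U)$. So the posterior probability that $t\in\{t^*,t^*+1\}$ tends to one. For these $t$ we have $|\kappa v_t/4-T|\le1/2$, and therefore
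\[
\|V-V_0\|_n\le Cu_n/\kappa+L(2\kappa/n)^{1/2}=o(r_n).
\]

\emph{The mean, for $\theta_0\in\A$.} We have $E\exp(cy_i^2)\le2$ for a small $c$. A union bound over $\mathcal F$ shows that, with probability tending to one,
\[
\max_{U\in\mathcal F}\sum_{j\in U}(y_{j1}^2+y_{j2}^2)\le C\kappa .
\]
Condition the posterior on any $(t,U)$. For $j\in U$, the value $\eta(\bar x_j)$ is normal, with variance at most one and mean at most $|y_{j1}+y_{j2}|/2$ in absolute value. The variable $\mu$ is normal with variance $O(1/n)$. Its mean is $1+O(1/n)$ times the average of the remaining observations, and so equals $\bar y+O(\kappa/n)$ when $\bar y$ is bounded. Hence the posterior expectation of $\|\eta-\eta_0\|_n^2$ is at most
\[
C\{\kappa/n+(\bar y-\eta_0)^2\}=O_P(n^{-2/3})=o_P(r_n^2).
\]
All these bounds are uniform in $\theta_0$, which proves (a). \qed

\subsection{Proof for Theorem \ref{upper}(b) and (c)}

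We use Gaussian random effects with unknown variances, as in the hierarchical prior of \cite{FS}. Write $\varepsilon=\varepsilon_n$ and $\zeta=\zeta_n$. Let $Y_j=(y_{j1},y_{j2},y_{j3})$ and
\[
e_0=\frac{(1,-1,0)}{\sqrt2},\qquad e_1=\frac{(1,1,-2)}{\sqrt6},\qquad e_2=\frac{(1,1,1)}{\sqrt3}.
\]
Let $S=(S_0,S_1,S_2)$ consist of the averages over $j$ of $\langle e_0,Y_j\rangle^2$, $\langle e_1,Y_j\rangle^2$ and $(\langle e_2,Y_j\rangle-\sqrt3\,\bar y)^2$. Each has variance $O(1/n)$. With probability tending to one, uniformly in $\theta_0$, the mean $\bar y$ is bounded and
\begin{align}
S&=(s,\ s+2g/3,\ s+g/3)+O(\varepsilon)&&\text{on }\A,\label{SA}\\
S&=(V_0,\ V_0+t_1,\ V_0+t_2)+O(\varepsilon)&&\text{on }\B.\label{SB}
\end{align}
Here $s$ and $s+g$ are the averages of $V_0(\bar x_j)$ and of $V_0(\bar x_j')$, and $t_1,t_2$ are the values of $S_1,S_2$ when the noise is set to zero. Since $\alpha,\gamma\le1$,
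\[
|g|\le Cn^{-\gamma/d},\qquad0\le t_1\le C_1n^{-2\alpha/d},\qquad0\le t_2\le3L^2.
\]
We work on this event.

\emph{The priors.} Let $\mathcal W$ be the set of points $w=(w_0,w_1,w_2)=(v,v+\tau_1,v+\tau_2)$ with $v\in[1/L,L]\cap(1/L+\mathbb Z/n)$ and $\tau_1,\tau_2\in[0,3L^2]\cap\mathbb Z/n$. Draw $w$ uniformly from a subset $W\subset\mathcal W$, chosen below, and set $V\equiv v$. Let the three means in the $j$th cube be
\[
\mu(1,1,1)+b_{j1}e_1+(b_{j2}-\bar b_2)e_2,
\]
where $\mu\sim N(0,1)$ and $b_{jk}\sim N(0,\tau_k)$ are independent, and $\bar b_2$ is the average of the $b_{j2}$. The first two entries agree, so this defines a function on the design.

Given $w$, the posterior of $\mu$ is $N(n\bar y/(n+v),v/(n+v))$. The random effect along $e_k$ has posterior variance at most $\tau_k$, and posterior mean $\tau_k/w_k$ times the contrast appearing in $S_k$. So on $\A$,
\begin{equation}\label{meanloss}
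E\big(\|\eta-\eta_0\|_n^2\,\big|\,w,y\big)\le C\{(\bar y-\eta_0)^2+1/n+\tau_1+\tau_2\}.
\end{equation}
The posterior probability of $w$ is proportional to $\exp\{-N\Lambda(w)/2+O(1)\}$, where
\[
\Lambda(w)=\sum_{k=0}^2(S_k/w_k+\log w_k).
\]
Since $W$ has at most $Cn^3$ points, the posterior concentrates on the $w$ that satisfy
\begin{equation}\label{near}
\Lambda(w)\le\min_W\Lambda+C\varepsilon^2.
\end{equation}
On compact subsets of $(0,\infty)^3$ we have $\Lambda(w)-\Lambda(S)\asymp|w-S|^2$. So (\ref{near}) implies
\begin{equation}\label{proj}
|w-S|\le C\{\mathrm{dist}(S,W)+\varepsilon\}.
\end{equation}
These constants do not depend on $W$.

\emph{The case $\gamma\ge2\alpha$.} Here $|g|\le C\zeta$. If $W$ contains all points of $\mathcal W$ with $\tau_1=\tau_2=0$, then (\ref{SA}) and (\ref{proj}) give
\begin{equation}\label{small}
\tau_1+\tau_2\le C_2\zeta\qquad\text{on }\A,
\end{equation}
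with $C_2$ independent of $W$.

For $\Pi_n'$ take $W=\mathcal W$. By (\ref{meanloss}) and (\ref{small}), the error for the mean on $\A$ is of order $\zeta^{1/2}$. A fixed multiple suffices, because given $w$ the squared loss is within $O_P(n^{-1/2})=o_P(\zeta)$ of its posterior expectation. By (\ref{SB}) and (\ref{proj}), $|v-V_0|\le C\varepsilon$ on $\B$.

For $\Pi_n$ remove from $\mathcal W$ the points with $0<\tau_1+\tau_2\le C_2\zeta$. On $\A$, (\ref{small}) now forces $\tau_1=\tau_2=0$, so the error for the mean is $O_P(n^{-1/2})=o_P(\varepsilon)$. On $\B$ we have $\mathrm{dist}(S,W)\le C\zeta$, so $|v-V_0|\le C\zeta$.

\emph{The case $\gamma<2\alpha$.} We claim that (\ref{small}) holds again, with $C_2$ independent of $W$, under two conditions. The first is that $\tau_1\le C_1n^{-\beta}$ on $W$. The second is that, with each of its points, $W$ contains all points of $\mathcal W$ having the same $\tau_1$ and $\tau_2=0$.

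Indeed, for fixed $\tau_1$ the difference $\Lambda(w)-\Lambda(v,v,w_2)$ is a function of $v$ alone, with Lipschitz constant at most $C\tau_1\le C\zeta$. The function $\Lambda(v,v,w_2)$ exceeds its minimum by an amount of exact order
\[
\big(v-(S_0+S_1)/2\big)^2+(w_2-S_2)^2.
\]
By (\ref{SA}), both $(S_0+S_1)/2$ and $S_2$ equal $v^*+O(\varepsilon)$, where $v^*$ is the grid value of $v$ nearest to $s+g/3\in[1/L,L]$. Compare $w$ with $(v^*,v^*+\tau_1,v^*)\in W$ in (\ref{near}). The quantity $x=|v-v^*|+|w_2-v^*|$ then satisfies $x^2\le C(\varepsilon^2+\zeta x)$. Hence $\tau_2\le x\le C\zeta$, which proves the claim.

For $\Pi_n'$ take $W=\mathcal W\cap\{\tau_1\le C_1n^{-\beta}\}$. For $\Pi_n$ take the points of $\mathcal W$ with $\tau_1=0$ and $\tau_2\notin(0,C_2\zeta]$. On $\B$, the distance from $S$ to $W$ is $O(\varepsilon)$ in the first case and $O(\zeta)$ in the second. The conclusions follow as before, and (b) is proved.

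\emph{Part (c).} Use $Y_j=(y_{j1},y_{j2})$ with the basis $(1,-1)/\sqrt2$, $(1,1)/\sqrt2$. Put a single centred random effect along the second vector, and let $\eta$ be constant on each cube. On $\A$ both mean squares equal $s+O(\varepsilon)$, whatever the smoothness. The argument for $\Pi_n$ in the case $\gamma\ge2\alpha$ therefore applies with $\varepsilon$ in place of $\zeta$. \qed

\subsection{Proof for Proposition \ref{est}}

The variables $y_{j1}$, and likewise the variables $(y_{j1}-y_{j2})^2/2$, have the form $f(\bar x_j)+\xi_j$. Here $f$ is $\eta_0$ or $V_0$, with smoothness $t=\alpha$ or $\gamma$, and the $\xi_j$ are independent and centred with bounded fourth moments. Constants in this proof depend only on $q,d,L$.

For each $l\ge0$ with $2^{J-l}>q$, let $\hat f_l$ be the least squares fit by a polynomial of degree at most $q$ on each dyadic cube of side $2^{-l}$. Its projection matrix $H_l$ has rank at most $C2^{ld}$. On such a cube, the supremum of a polynomial of degree at most $q$ is at most $C$ times its root mean square over the $\bar x_j$ in the cube. Comparison with the Taylor polynomials of $f$ gives
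\[
\|\hat f_l-f\|_n\le C2^{-lt}+CN^{-1/2}|H_l\xi|.
\]
The mean and the variance of $|H_l\xi|^2$ are at most $C2^{ld}$. Put $\psi_l=(2^{ld}/N)^{1/2}$, and let $l^*$ be the least $l$ with $2^{-lt}\le\psi_l$. For large $n$ it lies in the permitted range. By Chebyshev's inequality, with probability $1-O(2^{-l^*d})\to1$ we have $\|\hat f_l-f\|_n\le C_3\psi_l$ for all $l\ge l^*$.

Let $\hat l$ be the least $l$ such that $\|\hat f_{l'}-\hat f_l\|_n\le2C_3\psi_{l'}$ for all $l'\ge l$. On the above event $\hat l\le l^*$, and so $\|\hat f_{\hat l}-f\|_n\le3C_3\psi_{l^*}\le Mn^{-t/(2t+d)}$. \qed

\subsection{Proof for Corollary \ref{random}}

Count the design points at distance at least $n^{-1/d}$ from all others. The expected count is at least $n(1-C/n)^{n-1}\ge cn$. Moving one point changes the count by a bounded amount, because a ball of radius $n^{-1/d}$ contains boundedly many points that are $n^{-1/d}$ apart. The Efron--Stein inequality gives variance $O(n)$. So (I) holds with probability tending to one, and Theorems \ref{all} and \ref{bounded} apply with $\beta=2\alpha/d$.

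On $\A$ use the sample mean. On $\B$ use close pairs, as in \cite{SGWH}. Divide $[0,1]^d$ into cubes of side $h\asymp n^{-2/(4\alpha+d)}$, so that $nh^d\to0$. The number of cubes with at least two design points has mean of order $n^2h^d\to\infty$. Its variance is at most its mean, since multinomial counts are negatively associated. So with probability tending to one there are at least $cn^2h^d$ such cubes. Take one pair $i,i'$ from each, and average the $(y_i-y_{i'})^2/2$. Uniformly on $\B$, the bias is $O(h^{2\alpha})$ and the standard deviation is $O((n^2h^d)^{-1/2})$. Both are $O(n^{-4\alpha/(4\alpha+d)})$. \qed

\section{Discussion}

With two unknown functions, Bayesian adaptation can be strictly harder than frequentist adaptation. The cause is the use of one likelihood for both functions, and no choice of prior or penalty removes it. The estimator in Proposition \ref{est} escapes by analysing the two functions separately. This gives a reason for modular methods even when the model is correct. There is no conflict with joint Hellinger rates such as those in \cite{Hu}, which ask only for the slower of the two rates.

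Three questions remain open. First, Theorem \ref{upper} establishes sharpness for the criterion (\ref{R}), with part (b) restricted to $\alpha,\gamma\le1$. We have not shown that a single prior attains both rates (\ref{own}) over the whole range $\beta\ge1/2$, where our obstruction disappears. Second, a factor $(\log n)^{1/3}$ separates Theorem \ref{all} from Theorem \ref{upper}(a), whose prior is meant to locate the limit and not for practical use. Third, Corollary \ref{random} takes the worst case over functions after the design is drawn. We do not know whether there is a gap for uniform covariates when the functions are fixed first and the loss is the population $L_2$ norm.

\section{Appendix A. Proof of Lemma \ref{two}}

Part (ii) uses the moment matching construction of Wang, Brown, Cai and Levine \cite{WBCL}.

Let $\ell=c_1n^{-1/d}$. Let $\psi\ge0$ be a smooth function supported in the ball of radius $1/3$, with $\psi(0)=1$. For numbers $\xi=(\xi_i)_{i\in I}$ put
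\[
f_\xi(x)=\sum_{i\in I}\xi_i\,\psi\big((x-x_i)/\ell\big).
\]
By (I), the bumps have disjoint supports, $f_\xi(x_i)=\xi_i$ for $i\in I$, and $f_\xi$ vanishes at the other design points. Its derivatives of order $j$ are bounded by $C\ell^{-j}\max|\xi_i|$. Hence $\|f_\xi\|_{C^t}\le C_t\ell^{-t}\max|\xi_i|$ for every $t>0$.

(i) Take $\eta=0$ and $V=s_k+g_kf_\xi$ with all $\xi_i=1$. Then $P_\theta=P_k$ and $V\ge1$. Since $\beta\ge\gamma/d$, we have $\|V\|_{C^\gamma}\le2+C\delta\ell^{-\gamma}\le L$ for small $c_0$.

(ii) Fix an integer $q>1/\beta$. Gauss--Hermite quadrature gives a finitely supported distribution whose first $2q-1$ moments are those of $N(0,1)$. Draw the $\xi_i$ independently from it, and take $\eta=g_k^{1/2}f_\xi$ and $V\equiv s_k$. Since $\beta\ge2\alpha/d$, we have $\|\eta\|_{C^\alpha}\le C\delta^{1/2}\ell^{-\alpha}\le L$ for small $c_0$.

Under the resulting mixture the $y_i$ are independent, and for $i\notin I$ they have the same law as under $P_k$. Let $\phi$ be the $N(0,s_k)$ density. For $i\in I$, the density of $y_i$ is $E\phi(\cdot-g_k^{1/2}\xi_i)$ under the mixture and $E\phi(\cdot-g_k^{1/2}Z)$ under $P_k$, where $Z\sim N(0,1)$. Expand $\phi(\cdot-u)$ in $u$ up to order $2q-1$. The remainder has $L_1$ norm at most $Cu^{2q}$, and the polynomial parts have equal expectations. So the two densities are within $C\delta^q$ in $L_1$. The product laws are therefore within $Cn\delta^q\to0$ in total variation. \qed

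\section{Appendix B. Proof of Lemma \ref{mono}}

Put $\pi_k=\Pi_n(G_k|y^k)$. Restrict the integral defining $m(y^l)$ to $G_k$, and use (\ref{ratio}) and (\ref{need}):
\[
m(y^l)\ge\int_{G_k}p_\theta(y^l)\,d\Pi_n(\theta)\ge m(y^k)\,\pi_k\exp\Big\{\frac{|y^k|^2-|y^l|^2}{2s_k}-o_P(n\delta^2)\Big\}.
\]
This is trivially true if $\Pi_n(G_k)=0$. Multiply it by the same inequality with $k$ and $l$ exchanged. The marginal densities are almost surely positive and finite, so they cancel. By (\ref{key}), with probability tending to one,
\[
\pi_k\pi_l\le\exp\{-\lambda^2n\delta^2/16+o_P(n\delta^2)\}.
\]
Thus $\pi_k\pi_l\to0$ in probability for all $k\ne l$. The second largest of $\pi_1,\dots,\pi_K$ therefore tends to zero in probability, and $\sum_k\pi_k\le1+o_P(1)$. The sum is bounded by $K$, so we may take expectations. \qed

\section{Appendix C. Proof of Lemma \ref{rem}}

This is a second moment argument of the kind used for the minimum in Derrida's random energy model \cite{Derrida}.

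Let $F_j$ be the $\chi^2_j$ distribution function, with $F_0=1$ on $[0,\infty)$. For $\kappa\ge6$, the logarithmic derivative of the $\chi_\kappa^2$ density is at least $1/2$ on $(0,\kappa/3]$. Hence
\begin{equation}\label{growth}
F_\kappa(t+u)\ge e^{u/2}F_\kappa(t),\qquad0\le t\le t+u\le\kappa/3.
\end{equation}
A change of variables gives $F_j(at)\ge a^{j/2}F_j(t)$ for $0<a\le1$. So for $t\ge\kappa/4$ and $0\le j<\kappa$,
\begin{equation}\label{dims}
F_{j+1}(t)\ge F_1(t/\kappa)\,F_j\big((1-1/\kappa)t\big)\ge c_2F_j(t),
\end{equation}
with an absolute constant $c_2\in(0,1)$. In particular, $M_\kappa=\lceil1/F_\kappa(\kappa/4)\rceil$ is at most $e^{C\kappa}$.

Take $\kappa$ disjoint blocks of size $B=\lfloor N/\kappa\rfloor$ in $\{1,\dots,N\}$. Draw $M_\kappa$ sets independently, each by choosing one uniform element from every block. Let $X_t$ count the drawn sets $U$ with $\sum_{j\in U}Z_j^2\le t$. Then $EX_t=M_\kappa F_\kappa(t)$. By (\ref{growth}), for large $n$,
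\[
EX_{\kappa/4-u_n}\le2e^{-u_n/2},\qquad EX_{\kappa/4+u_n}\ge e^{u_n/2}.
\]
The first bound shows that the minimum exceeds $\kappa/4-u_n$ with probability tending to one.

Now let $t=\kappa/4+u_n$. Two drawn sets share $O\sim\mathrm{Binomial}(\kappa,1/B)$ elements. Drop the shared terms from the second sum and use (\ref{dims}). The probability that both sums are at most $t$ is then at most
\[
F_\kappa(t)\,EF_{\kappa-O}(t)\le F_\kappa(t)^2\,Ec_2^{-O}\le F_\kappa(t)^2\exp\{\kappa/(c_2B)\}.
\]
Since $\kappa/B=O(n^{-1/3})$, we get $\mathrm{Var}(X_t)/(EX_t)^2\le e^{-u_n/2}+o(1)$. Hence $X_t\ge1$ with probability tending to one.

The probability in the lemma thus tends to zero on average over the random family. Some realization $\mathcal F$ does at least as well as the average. \qed

\end{document}
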